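# Event-Triggered Quantization for Sequential Decentralized Estimation: A Stopping Time Is Worth Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decentralized estimation of a $d$-dimensional parameter under Gaussian noise and randomly observed Fisher information. Each sensor decides from its data when to stop sampling, and sends one of $M$ messages. For a real parameter, level-triggered sampling removes the quantization error with a single bit. We determine what is possible for complex and vector parameters, over all sampling rules, quantizers and feedback strategies.

If sample sizes ignore the observations, the fraction of Fisher information lost is of order $M^{-2/d}$. We prove that the smallest possible loss is $\exp\{-(1+o(1))\sqrt{M/2}\}$ for a complex parameter, and $(\kappa_d+o(1))M^{-2/(d-2)}$ for $d\ge3$, with $\kappa_d$ in closed form. These limits are attained with one broadcast from the fusion center and no report of the channel gains. Without feedback, the smallest loss is $M^{-2/(d-1)+o(1)}$ for $d\ge2$ and $M^{-4+o(1)}$ for $d=1$.

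## I. Introduction

In decentralized estimation, sensors spend time and energy collecting Fisher information, and lose part of it because they can pass only a few bits to the fusion center (FC). Yilmaz and Wang [1] studied this problem for a complex parameter observed through fading channels. They argued that level-triggered sampling combines the economy of digital transmission with the accuracy of analog transmission. Indeed, if a continuous real statistic is sampled on leaving an interval, one bit identifies its value exactly.

This mechanism is one-dimensional, since a planar Brownian motion never hits a prescribed point. Real and imaginary parts are treated separately in [1], as are the coordinates of a vector in [2]. In this paper we determine how much of the advantage of event triggering survives in higher dimensions, and construct the triggers that achieve it.

One line of earlier work analyzes particular event-triggered schemes. The papers [1], [3] give sufficient conditions for asymptotic optimality, with a growing number of messages per sensor. Guo and Kostina [4] prove that one-bit level triggering is optimal for tracking a scalar Wiener process. Nar and Başar [5] optimize the sampling of a vector Wiener process with unquantized messages.

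A second line optimizes the quantizer for a fixed local sample size. Kipnis and Duchi [6] show that the best one-bit efficiency for a Gaussian mean is $2/\pi$, and that one round of feedback attains it. Scalar high-resolution limits appear in [7], and high-dimensional bounds on quantized Fisher information in [8]. For Gaussian data, this regime is governed by Zador's $M^{-2/d}$ law [9]. We know of no earlier characterization of the jointly optimal stopping rule and quantizer for $d\ge2$.

We show that the best trigger is one that waits until the score passes close to a codeword. For $d\ge3$ it replaces $d$ by $d-2$ in Zador's law. For the complex parameter of [1], a relative loss $\epsilon$ costs
$$2\log_2\ln(1/\epsilon)+1+o(1)$$
bits per sensor, against $\log_2(1/\epsilon)+O(1)$ for conventional sampling. Each of these rates has a matching converse.

Our accounting differs from that of [1] in two ways. We fix the bits per sensor and let the number of sensors grow, as in [6], [8]. We also charge for everything the FC learns, so time stamps, which carry free information in [2], [4], count toward the alphabet if they are used.

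The proofs borrow several classical ideas:

- Many small traps act like a killing potential, as in the crushed ice problem [10].
- We use Talenti's symmetrization [11], and the Sobolev extremals [12] appear in the optimal design.
- The planar rate resembles Newman's rate in rational approximation [13], and one step in its converse is the averaging device behind Wiman's minimum modulus theorem.

We write $\mathsf E$ and $\mathsf P$ for expectation and probability, and $W$ for standard Brownian motion in $\mathbb R^d$. The distance from $z$ to a codebook $\mathcal C$ is $\delta_{\mathcal C}(z)$, or simply $\delta(z)$. The letter $A$ denotes constants that do not depend on $M$ or the target accuracy. Symbols introduced in an appendix are local to it.

Section II formulates the problem, and Section III relates it to a Brownian stopping problem. Section IV describes the estimators, Section V analyzes them, and Section VI concludes.

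## II. Problem Formulation and Background

The parameter $x$ lies in a fixed cube $\mathcal X=(-X,X)^d$. Sensor $k$ can observe the pairs $(h_t^k,y_t^k)$, where
$$y_t^k=h_t^kx+w_t^k,\qquad t=1,2,\dots \tag{1}$$
The noises are i.i.d. $\mathcal N(0,I_d)$. The gains $h_t^k>0$ are independent of the noises, independent across sensors, and i.i.d. in time. We assume throughout that

**(A1)** $\inf_k\mathsf E(h_1^k)^2>0$ and $\sup_k\mathsf E(h_1^k)^4<\infty$.

The complex model of [1] is the case $d=2$, once the phase of the gain is removed and the noise is normalized. The observed Fisher information and the observed correlation are
$$U_t^k=\sum_{s\le t}(h_s^k)^2,\qquad V_t^k=\sum_{s\le t}h_s^ky_s^k .$$

An *$M$-ary protocol* is a finite tree in which each internal node belongs to a sensor. When its node is reached, a sensor draws further samples, possibly none, up to an almost surely finite stopping time. It then selects a child, using all its data so far and private randomness. Everyone sees the selection.

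For each sensor, the product of the numbers of children of its nodes along any path is at most $M$. Thus $M=2^b$ allows $b$ bits per sensor, in any number of rounds. All rules may use a public random seed. The FC computes its estimate $\tilde x$ from the *transcript* $\Pi$, which consists of the leaf and the seed. A protocol is *without feedback* if each sensor's sample size and message depend only on its own data and randomness, and on the seed.

Suppose sensor $k$ draws $T_k$ samples in total. Put
$$\tau_k=U^k_{T_k},\qquad S_k=V^k_{T_k}-x\tau_k,\qquad \mathcal U=\sum_k\tau_k .$$
The cost of a protocol is $\sup_x\mathsf E_x\mathcal U$. For identically distributed gains, $\mathsf E_x\mathcal U$ is proportional to the average total sample number. The accuracy requirement is
$$\sup_{x\in\mathcal X}\mathsf E_x|\tilde x-x|^2\le d/\mathcal I. \tag{2}$$
Let $\mathcal U^*(\mathcal I,M)$ be the infimum of the cost subject to (2), and let $\mathcal U^*_{\rm nf}(\mathcal I,M)$ be the infimum without feedback.

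## III. Centralized Benchmark and Sequential Quantization

The centralized estimator of [1] stops when the observed information reaches $\mathcal I$. It satisfies (2) at cost $\mathcal I+O(1)$. We therefore call $1-\mathcal I/\mathcal U^*$ the *loss*.

The first lemma removes both the fading and the overshoot from the law of the messages.

**Lemma 1.** *Let a sensor set $B_{U_t}=V_t$ and fill the gaps with independent Brownian bridges. Given the gains, $B_s=xs+W_s$ is a Brownian motion with drift $x$. Any stopping time $\tau$ of $B$ can be implemented at expected cost at most $\mathsf E\tau+A$.*

*Proof.* Given the gains, the increments of $V_t$ have the required Gaussian laws. The law of a Brownian bridge does not depend on the drift, which proves the first claim. The sensor samples until $U_t>\tau$. Since $\tau$ is independent of the gains, Lorden's inequality [14] bounds the mean excess by $\mathsf Eh^4/\mathsf Eh^2$. ∎

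For the converses, let $\pi$ be the prior density on $\mathcal X$ that is a product of squared cosines, each maximal at $0$ and first vanishing at $\pm X$. Write $\bar{\mathsf E}=\int\mathsf E_x\,\pi(x)\,\mathrm dx$. The next lemma is a form of the van Trees inequality [15].

**Lemma 2.** *Every protocol of finite cost that satisfies (2) obeys*
$$d\,\mathcal I\le\sum_k\bar{\mathsf E}\Big[d\,\tau_k-\big|S_k-\mathsf E_x[S_k\mid\Pi]\big|^2\Big]+A. \tag{3}$$

*Proof.* See Appendix A. ∎

These lemmas lead to the central quantity of the paper:
$$\varepsilon_d(M)=\inf_{\tau,\;|\mathcal C|\le M}\frac{\mathsf E\,\delta_{\mathcal C}(W_\tau)^2}{d\,\mathsf E\tau}. \tag{4}$$
Here $\tau$ ranges over stopping times with $0<\mathsf E\tau<\infty$, so the denominator equals $\mathsf E|W_\tau|^2$. Fixing $\tau=1$ gives the ordinary Gaussian quantization error $\varepsilon_d^0(M)$, which is $\Theta(M^{-2/d})$ [9].

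## IV. Decentralized Estimators

All sensors work with the interpolated process $B$. Both estimators below use a pilot estimate $\bar x$, obtained as follows. For each coordinate, $n_0$ sensors send the sign of that coordinate of $B_1$. The FC applies the Gaussian quantile function to the frequency of positive signs, and clips the result to $[-X,X]$. This map is Lipschitz, so
$$\sup_x\mathsf E_x|\bar x-x|^4=O(n_0^{-2}) \tag{5}$$
at cost $O(n_0)$.

### A. With Feedback

We use the two-stage structure of [6]. Fix a pair $(\tau,\mathcal C)$ with $\tau$ bounded, and let $m$ index the codeword nearest to $W_\tau$. Put $c_m=\mathsf E[W_\tau\mid m]$ and $\mathcal J=\mathsf E|c_m|^2/d$.

The FC broadcasts $\bar x$. Each of $n$ further sensors takes a public, independent, uniformly distributed orthogonal matrix $O_k$. For a scale $a>0$, it applies the rule $(\tau,m)$ to the process
$$s\mapsto a^{-1/2}O_k^{\mathsf T}(B^k_{as}-as\bar x)$$
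and sends the resulting index $m_k$. The estimate is
$$\tilde x=\bar x+\frac1{n\mathcal J\sqrt a}\sum_{k=1}^nO_kc_{m_k}. \tag{6}$$
It remains to choose $(\tau,\mathcal C)$.

*1) Real parameter.* Stop on leaving $(-1,1)$ and take $\mathcal C=\{-1,1\}$. This is level-triggered sampling, and it gives $\varepsilon_1(M)=0$ for $M\ge2$.

*2) Complex parameter.* Fix a spacing $0<g<1/4$ and a large multiple $L$ of $g$. For $0\le j\le L/g$ put
$$s_j=jg,\qquad \ell_j=L-s_j+\sqrt L,\qquad N_j=\lceil b_j\ell_j\rceil,$$
where $b_0=(e^{4g}-1)/g$ and $b_j=4\sinh^2(2g)/g$ for $j\ge1$. The codewords are the numbers $e^{s_j}$ times the $N_j$-th roots of unity. Define
$$H(z)=1+\sum_j\frac{b_je^{4s_j}}{N_j}\log\big|1-(ze^{-s_j})^{N_j}\big|. \tag{7}$$
Stop when $H(W)$ falls to $0$ or $|W|$ reaches $e^{L+g/2}$. The trigger is thus again a level crossing, now of a harmonic function.

*3) Vector parameter.* For $d\ge3$, let $\omega_j$ be the area of the unit sphere $S^j$, and put
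$$\theta=\frac{d-2}d,\qquad \beta=1+\frac2d+\frac{\omega_d}{\omega_{d-1}},\qquad \kappa_d=\frac1\theta\Big(\frac\beta{\theta^2}\Big)^{2/(d-2)}. \tag{8}$$
Draw $M$ codewords independently from the density
$$\lambda(z)\propto\frac{(d+2)|z|^2-d}{(1+|z|^2)^d}\,\mathbf 1_{\{|z|>1\}}. \tag{9}$$
Stop when $W$ comes within $r_M(1+|c|^2)/2$ of a codeword $c$, where $r_M^{d-2}=\beta/(\theta^2M)$. A small auxiliary codebook, described in Appendix D, catches the paths that escape.

### B. Without Feedback

Here we combine triggering with dithered modulo-lattice quantization [16]. Put $\alpha_1=4$ and $\alpha_d=2/(d-1)$ for $d\ge2$. For small $\epsilon$, let
$$\ell=\log(1/\epsilon),\qquad a=1/\epsilon,\qquad b^d=\epsilon^{1/\alpha_d}\ell^{-3},\qquad p=b\lceil\ell/b\rceil .$$
Each of $n$ sensors uses the lattice $b\mathbb Z^d$ with its own public uniform shift. It follows its scaled maximum likelihood estimate
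$$Y_v=\sqrt a\,B_s/s,\qquad s=a/(1-v),\quad 0\le v\le\sqrt\epsilon .$$
It stops when $Y_v$ is within $\sqrt\epsilon$ of the lattice, or at $v=\sqrt\epsilon$. It sends the nearest lattice point modulo $p\mathbb Z^d$, which takes $\lceil\ell/b\rceil^d$ values.

The FC replaces each message by its representative nearest to $\sqrt a\,\bar x$, averages these, and divides by $\sqrt a$. The pilot is never broadcast.

## V. Performance Analysis

### A. With Feedback

We first identify the optimal loss for every alphabet size.

**Theorem 1.** *For all $d\ge1$ and $M\ge2$,*
$$\lim_{\mathcal I\to\infty}\Big(1-\frac{\mathcal I}{\mathcal U^*(\mathcal I,M)}\Big)=\varepsilon_d(M).$$
*The estimators (6) approach this limit, and they satisfy (2) conditionally on the gains. If each sensor must speak once, with a sample size that does not depend on its own noise, the limit is $\varepsilon_d^0(M)$ instead.*

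*Proof.* See Appendix B. ∎

The next two theorems are the main results.

**Theorem 2.** *For a complex parameter, as $M\to\infty$,*
$$\varepsilon_2(M)=\exp\big\{-(1+o(1))\sqrt{M/2}\big\}.$$

*Proof.* See Appendix C. ∎

**Theorem 3.** *For every $d\ge3$,*
$$\lim_{M\to\infty}M^{2/(d-2)}\varepsilon_d(M)=\kappa_d .$$

*Proof.* See Appendix D. ∎

For example, $\kappa_3=3(15+9\pi/2)^2$, $\kappa_4=68/3$, and $\kappa_d\to1$ as $d\to\infty$. Zador's constant involves the best partition of space into cells. The constant $\kappa_d$ is elementary because the optimal triggers use small balls that occupy a vanishing fraction of space.

The exponent has a simple explanation. A ball of radius $r$ contains $W_1$ with probability of order $r^d$, but the path visits it with probability of order $r^{d-2}$. The following bound shows the same effect at finite $M$.

**Proposition 1.** *For $d\ge3$, $M\ge1$ and $0<p<d-2$,*
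$$\varepsilon_d(M)\ge\frac{d-2-p}d\,M^{-2/p}.$$

*Proof.* Let $Y(z)=\sum_{c\in\mathcal C}|z-c|^{-p}$ and $\psi=Y^{-2/p}$, so that $0\le\psi\le\delta^2$. Off $\mathcal C$, convexity and the power mean inequality give
$$\tfrac12\Delta\psi\ge(d-2-p)\,Y^{-1-2/p}\sum_c|z-c|^{-p-2}\ge(d-2-p)M^{-2/p}.$$
Finite sets are removable and $\psi$ grows quadratically, so optional stopping gives the claim. ∎

The achievability of $\varepsilon_d(M)$ is not special to the model (1).

**Corollary 1.** *Let $\xi_t\in\mathbb R^d$ be i.i.d. with mean zero and identity covariance. For every $\eta>0$, there are a bounded randomized stopping time $T$ with $\mathsf ET>0$ and an $M$-ary message $m$ such that*
$$\mathsf E\Big|\mathsf E\Big[\sum_{t\le T}\xi_t\Bigm|m\Big]\Big|^2\ge(1-\varepsilon_d(M)-\eta)\,d\,\mathsf ET .$$

*Proof.* Choose a nearly optimal pair in (4). After truncating, rounding up and rescaling, we may take $\tau$ bounded and integer valued. By the central limit theorem with second moments, a sum of $n$ of the $\xi_t$, divided by $\sqrt n$, can be coupled to a standard Gaussian vector with mean squared error $o(1)$.

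The sensor realizes this coupling block by block, fills in Brownian bridges, and stops at $T=n\tau$. Wald's identity gives $\mathsf E|n^{-1/2}\sum_{t\le T}\xi_t-W_\tau|^2\to0$, which proves the claim. ∎

Take $\xi_t$ to be the whitened score of a regular model at a given parameter value. The left side is then the trace of the whitened Fisher information of $m$. In this local sense, no regular model loses more than the Gaussian one. This includes the regression model of [2] with i.i.d. regressors.

### B. Without Feedback

The broadcast in (6) cannot be dropped.

**Theorem 4.** *As $\mathcal I\to\infty$, every limit point of $1-\mathcal I/\mathcal U^*_{\rm nf}(\mathcal I,M)$ lies between $A^{-1}M^{-\alpha_d}$ and $M^{-\alpha_d}(\log M)^A$, for all large $M$.*

*Proof.* See Appendix E. ∎

**Table I. Smallest loss of Fisher information with $M$ messages per sensor.**

| Sampling rule | Real | Complex | $d\ge3$ |
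|---|---|---|---|
| Ignores the observations | $\Theta(M^{-2})$ | $\Theta(M^{-1})$ | $\Theta(M^{-2/d})$ |
| Event-triggered, no feedback | $M^{-4+o(1)}$ | $M^{-2+o(1)}$ | $M^{-2/(d-1)+o(1)}$ |
| Event-triggered, feedback | $0$ | $e^{-(1+o(1))\sqrt{M/2}}$ | $\sim\kappa_dM^{-2/(d-2)}$ |

The last two rows differ because the score is $V-xU$. A sensor that has heard the pilot needs to convey only this one combination. Without feedback, its message must serve a range of values of $x$, and so must also describe the observed Fisher information $U$.

## VI. Conclusion

We have determined the high-resolution limits of event-triggered decentralized estimation. For $d\ge3$, a stopping time removes one dimension from Zador's law without feedback, and two dimensions after a single broadcast. Further interaction gives no additional gain. For a complex parameter, a single broadcast makes the loss root-exponentially small.

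The results are asymptotic in $M$, and $\kappa_3$ is large. We have not found the exact value of $\varepsilon_d(M)$ for small alphabets, or the logarithmic factor in Theorem 4.

## Appendix A: Proof of Lemma 2

Clip $\tilde x$ to the closure of $\mathcal X$. Listing the samples in the order drawn shows that $S=\sum_kS_k$ is the terminal value of a martingale. Hence $\mathsf E_xS=0$ and $\mathsf E_x|S|^2=d\,\mathsf E_x\mathcal U$.

The likelihood ratio of $x$ to $0$ is $\exp(x\cdot\sum_kV^k_{T_k}-|x|^2\mathcal U/2)$. Let $f$ be a bounded statistic. If $f$ vanishes unless $\mathcal U$ and the total sample size are at most $n$, differentiation under the integral gives $\nabla\mathsf E_xf=\mathsf E_x[fS]$. Truncation and bounded convergence extend this identity, in the weak sense, to every bounded $f$.

Integration by parts now yields
$$\bar{\mathsf E}\big[(\tilde x-x)\cdot(\mathsf E_x[S\mid\Pi]+\nabla\log\pi)\big]=d .$$
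By the Cauchy–Schwarz inequality and (2),
$$d\,\mathcal I\le\bar{\mathsf E}|\mathsf E_x[S\mid\Pi]|^2+\int|\nabla\pi|^2/\pi .$$

Given the seed, reaching a specified leaf is an intersection of events, one for each sensor. On this event, $S_k$ is a function of the data of sensor $k$ alone. The $S_k$ are therefore independent given $\Pi$, and
$$\mathsf E_x|\mathsf E_x[S\mid\Pi]|^2=d\,\mathsf E_x\mathcal U-\sum_k\mathsf E_x|S_k-\mathsf E_x[S_k\mid\Pi]|^2 .$$
This proves (3). ∎

## Appendix B: Proof of Theorem 1

*Converse.* Fix $x$ and $k$. Condition on the seed, all gains, all private randomness, and the noises of the other sensors. Using fresh bridges as in Lemma 1, we have $S_k=W_{\tau_k}$, where $\tau_k$ is a stopping time of $W$.

Under this conditioning, at most $M$ leaves can be reached, so $\mathsf E_x[S_k\mid\Pi]$ takes at most $M$ values. By (4),
$$\mathsf E_x|S_k-\mathsf E_x[S_k\mid\Pi]|^2\ge d\,\varepsilon_d(M)\,\mathsf E_x\tau_k .$$
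Lemma 2 gives $\mathcal I\le(1-\varepsilon_d(M))\,\mathcal U^*+A$.

*Achievability.* Fix $\epsilon\in(\varepsilon_d(M),1)$. Since $W_{\tau\wedge t}\to W_\tau$ in $L^2$, we can choose a bounded $\tau$ with $\mathcal J\ge(1-\epsilon)\mathsf E\tau$.

Given the pilot, $a^{-1/2}(B_{as}-as\bar x)$ is a Brownian motion with drift $\vartheta=\sqrt a(x-\bar x)$. Let $q=O_kc_{m_k}$. At zero drift, $q$ has mean zero, and its covariance with the stopped process is $\mathcal JI_d$. As $q$ and $\tau$ are bounded, Girsanov's formula gives, uniformly in $\vartheta\in\mathbb R^d$,
$$\mathsf E_\vartheta q=\mathcal J\vartheta+O(|\vartheta|^2),\quad \mathsf E_\vartheta|q|^2=d\mathcal J+O(|\vartheta|),\quad \mathsf E_\vartheta\tau=\mathsf E\tau+O(|\vartheta|).$$
The implied constants depend on the chosen pair.

Take $a=\mathcal I^{1/4}$ and $n_0=\lceil\mathcal I^{3/4}\rceil$. By (5), $\mathsf E|\vartheta|\to0$, and the mean squared conditional bias of (6) is $O(an_0^{-2})=o(1/\mathcal I)$. Hence
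$$\sup_x\mathsf E_x|\tilde x-x|^2\le\frac{d+o(1)}{n\mathcal Ja}+o(1/\mathcal I).$$
Thus (2) holds with $n=(1+o(1))\mathcal I/(\mathcal Ja)$. By Lemma 1, the cost is
$$O(n_0+n)+(1+o(1))\,na\,\mathsf E\tau\le(1+o(1))\,\mathcal I/(1-\epsilon).$$
The transcript is independent of the gains, so (2) also holds conditionally.

For the last assertion of the theorem, $\tau_k$ is constant under the conditioning in the converse, and we take $\tau=1$ in the construction. ∎

## Appendix C: Proof of Theorem 2

### 1) Achievability

Use (7), with $g$ fixed and $L\to\infty$. Write $s=\log|z|$ and
$$F(s)=1+\sum_jb_je^{4s_j}(s-s_j)_+ .$$
This function equals $1$ for $s\le0$ and interpolates $e^{4s}$ linearly between the points $0,g,\dots,L+g$. In particular, $F(s)\ge e^{4s}$ for $s\le L+g$.

The $j$-th logarithm in (7) equals $N_j(s-s_j)_++\log|1-\xi_j|$. Here $\xi_j=(ze^{-s_j})^{\pm N_j}$, with the sign chosen so that $|\xi_j|=e^{-N_j|s-s_j|}$. Since $\min_jN_j\to\infty$, the terms $\log|1-\xi_j|$ with $|s-s_j|\ge g/2$ contribute $o(e^{4s})$ to $H$ in total, uniformly in $z$. This has two consequences.

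First, $H=(1+o(1))F>0$ on $\{s\le-g/2\}$ and on the circles $s=s_j\pm g/2$. The stopped process $H(W_{t\wedge\tau})$ is a bounded nonnegative martingale starting at $1$. It therefore reaches either circle $s=s_j\pm g/2$ with probability $O(e^{-4s_j})$.

Second, if $H(z)\le0$ and $|s-s_j|<g/2$, then for large $L$,
$$\log|1-\xi_j|\le-(1-o(1))e^{-2g}\ell_j\le-(1-2g)\ell_j .$$
Hence $\delta(z)=O(e^{s_j-(1-2g)\ell_j})$.

Summing over the rings and the outer circle gives
$$\mathsf E\,\delta(W_\tau)^2\le A\sum_je^{-2s_j-2(1-2g)(L-s_j)}+Ae^{-2L}=O\big(Le^{-2(1-2g)L}\big).$$
Also $|W_\tau|\ge e^{-g/2}$. The number of codewords is $(b_1/(2g)+o(1))L^2$, and $b_1/(2g)\to8$ as $g\to0$. Since $\varepsilon_2(M)$ is monotone in $M$, we obtain
$$\limsup_{M\to\infty} M^{-1/2}\log\varepsilon_2(M)\le-1/\sqrt2 .$$

### 2) A subharmonic minorant

**Lemma 3.** *There is $L_M=\sqrt{M/2}+O(M^{1/4})$ with the following property for large $M$. If $|\mathcal C|\le M$ and $z_0\notin\mathcal C$, some continuous subharmonic function $\psi$ on $\mathbb C$ satisfies*
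$$0\le\psi\le\delta^2,\qquad \psi(z_0)\ge e^{-L_M}\delta(z_0)^2 .$$

*Proof.* Assume $z_0=0$ and $\delta(0)=1$. Work on the cylinder $w=\log z=s+i\varphi$, with distance $\|\cdot\|$. List the codewords, with repetitions if necessary, as $w_1,\dots,w_M$. They satisfy $\operatorname{Re}w_j\ge0$. Put
$$\Lambda=M^{1/4},\qquad\eta=e^{-\Lambda},\qquad\mathcal L=\Delta+8\partial_s .$$

*Step 1: the kernel.* With $K_0$ the modified Bessel function, let
$$\Gamma(w)=e^{-4s}\sum_{n\in\mathbb Z}K_0(4|w+2\pi in|)=\sum_{n\in\mathbb Z}\frac{e^{in\varphi-4s-|s|\sqrt{16+n^2}}}{2\sqrt{16+n^2}} .$$
These formulas give the following properties:

- $\Gamma>0$, and $-\mathcal L\Gamma$ is a point mass $2\pi$ at the origin.
- $\Gamma$ tends uniformly to $1/8$ as $s\to-\infty$, and to $0$ as $s\to+\infty$.
- The mean of $\Gamma$ over $\varphi$ is at most $1/8$.
- $\Gamma$ and $\nabla\Gamma$ are bounded away from the origin, and $\Gamma+\log\|w\|$ is Hölder continuous of order $1/2$ near it.

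In particular,
$$\Gamma(w)-\Gamma(w')=\log\frac{\|w'\|}{\|w\|}+O(\sqrt\eta)\qquad\text{if }\|w-w'\|\le2\eta. \tag{10}$$

*Step 2: the weights.* Let $D_j$ be the closed disc of radius $\eta$ about $w_j$, and let $\Gamma_{ij}=\min_{D_j}\Gamma(\cdot-w_i)$. Brouwer's theorem on $[0,2/\Lambda]^M$ gives weights with
$$a_j=\frac2{P_j+\Lambda},\qquad P_j=\sum_ia_i\Gamma_{ij}. \tag{11}$$
Since $\Gamma_{ij}\le\Lambda+O(1)$, we have $P_j\le3M$ and $a_j\ge1/(2M)$. Order the weights so that $a_1\ge a_2\ge\cdots$, and put $\sigma_n=\frac18\sum_{i\le n}a_i$. We claim that
$$\sigma_M\le\sqrt{M/2}+O(M^{1/4}). \tag{12}$$

Choose $A$ so that $\Gamma\le\Lambda+A$ on $\{\|w\|\ge\eta\}$, and consider
$$Q(w)=\sum_{i\le n}a_i\min\{\Gamma(w-w_i),\Lambda+A\}.$$
This function is bounded, is $\mathcal L$-harmonic off $D_1\cup\dots\cup D_n$, and vanishes at $s=+\infty$. The diffusion generated by $\mathcal L$ drifts to $s=+\infty$, so optional stopping bounds $Q$ everywhere by its maximum on these discs. Since $Q\to\sigma_n$ as $s\to-\infty$, there are $j\le n$ and $w\in D_j$ with $Q(w)\ge\sigma_n$.

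For such $w$,
$$\min\{\Gamma(w-w_i),\Lambda+A\}\le(1+O(1/\Lambda))\Gamma_{ij}+O(\sqrt\eta).$$
If $\|w_i-w_j\|>\sqrt\eta$, this follows from (10). Otherwise both the left side and $\Gamma_{ij}$ equal $-\log\max\{\|w_i-w_j\|,\eta\}+O(1)$, which is at least $\Lambda/2-O(1)$.

Summing over $i$ and using (11), we get $\sigma_n\le(2+O(1/\Lambda))/a_j$. As $a_n\le a_j$,
$$\sigma_n^2-\sigma_{n-1}^2\le\sigma_na_n/4\le\tfrac12+O(1/\Lambda).$$
Summing over $n$ proves (12).

*Step 3: a barrier around each codeword.* Let $N$ be the union of the open discs of radius $2\eta$ about the $w_j$. Define
$$P=\sum_ia_i\Gamma(\cdot-w_i),\qquad P_0=\frac8\pi\,\Gamma*\mathbf 1_N,\qquad f=-2s-P-P_0 .$$
Then $0\le P_0=O(M\eta^2\Lambda)\le\sqrt\eta$. Moreover,
$$\mathcal Lf\ge-16\ \text{ everywhere},\qquad \mathcal Lf\ge0\ \text{ on }N. \tag{13}$$

Put $\rho_j=\eta^3e^{-1/a_j}$, so that $\rho_j^2=\eta^7e^{-P_j}$. Let $v_j$ maximize $f$ on the closed disc $B_j$ of radius $\rho_j$ about $w_j$. We claim that, for some $r_j\in[\eta^2,\eta]$,
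$$f>t_j:=f(v_j)+1\quad\text{on the circle }\|w-v_j\|=r_j. \tag{14}$$

Write $e_i=\|v_j-w_i\|$, which is positive because $f(v_j)$ is finite. By (10), on the circle of radius $r\le\eta$ about $v_j$,
$$f(w)-f(v_j)\ge\sum_ia_i\log|1-r/e_i|-O(M\sqrt\eta). \tag{15}$$
For $r\ge\eta^2$, the term $i=j$ is at least
$$a_j\log\frac{\eta^2}{2\rho_j}=1+a_j(\Lambda-\log2)\ge1+1/M .$$

For the other terms, average over $r\in[\eta^2,\eta]$ with density proportional to $r^{-3/2}$. If $e_i\le\eta^2/2$, the logarithm is nonnegative on this range. Otherwise it is nonpositive on $(0,\eta^2)$. The identity $\int_0^\infty\log|1-y|\,y^{-3/2}\,\mathrm dy=0$ then gives
$$\int_{\eta^2}^{\eta}\log|1-r/e_i|\,r^{-3/2}\,\mathrm dr\ge-\int_\eta^\infty\log(1+2r/\eta^2)\,r^{-3/2}\,\mathrm dr\ge-A\Lambda\eta^{-1/2}.$$
The normalizing constant is of order $1/\eta$. The average of the right side of (15) is therefore at least $1+1/M-O(M\Lambda\sqrt\eta)>1$. This proves (14).

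*Step 4: making the function vanish near the codewords.* Let $Q_j$ be the open disc bounded by the circle in (14). Then $B_j\subset Q_j$ and $\overline{Q_j}\subset N$. Define
$$\Theta_t(y)=\begin{cases}e^y,&y\ge t,\\ e^t(1+y-t)_+,&y<t.\end{cases}$$
This function is convex and nondecreasing, and $0\le\Theta_t(y)\le e^y$. Put $t(w)=\max\{t_j:w\in Q_j\}$, with $t(w)=-\infty$ outside the discs, and let
$$q(w)=\Theta_{t(w)}(f(w)).$$
By the choice of $v_j$, the function $q$ vanishes on every $B_j$.

Near any point $w'$, we have $q=\Theta_{t(w')}(f)$. Indeed, $t(w)\ge t(w')$ for $w$ close to $w'$. If $t(w)=t_j>t(w')$, then $w'\in\partial Q_j$. By (14), $f>t_j$ near $w'$, and both expressions equal $e^f$.

Thus $q$ is continuous. By (13), $\mathcal Lq\ge0$ inside the discs and $\mathcal Lq\ge-16q$ near every other point, in the sense of distributions. Since
$$\Delta(e^{4s}q)=e^{4s}(\mathcal Lq+16q),$$
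the function $\psi_0=e^{4s}q$ is subharmonic. It satisfies $0\le\psi_0\le|z|^2e^{-P}$, so it extends subharmonically to $z=0$.

*Step 5: comparison with the distance.* Let $e(w)=\min_j\|w-w_j\|$. Then $\delta(z)\ge A^{-1}|z|\min\{1,e(w)\}$. If $e(w)\ge\eta$, it follows that $\psi_0\le A\eta^{-2}\delta^2$. Otherwise let $w_j$ be nearest to $w$. Either $w\in B_j$ and $\psi_0=0$, or
$$e^{-P(w)}\le e^{-P_j}=\eta^{-7}\rho_j^2\le\eta^{-7}e(w)^2 .$$
In all cases $\psi_0\le A\eta^{-7}\delta^2$.

On $|z|=1/2$ we have $\psi_0=\frac14e^{-P-P_0}$. By Jensen's inequality, its mean on this circle is at least $\frac14e^{-\sigma_M-1}$. Replace $\psi_0$ inside the circle by its Poisson integral. This preserves subharmonicity, and the new values are at most $1/4\le\delta^2$. Dividing by $A\eta^{-7}$ and using (12) proves the lemma. ∎

### 3) Converse

Fix $(\tau,\mathcal C)$. Put $D=\mathsf E\,\delta(W_\tau)^2$ and $T=\mathsf E|W_\tau|^2$. We may assume $D\le T/8$. The event $\delta(W_\tau)>|W_\tau|/2$ then contributes at most $T/2$ to $T$.

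Hence, for some codeword $c$, the event $|W_\tau-c|\le|W_\tau|/2$ contributes at least $T/(2M)$. On this event $\frac23|c|\le|W_\tau|\le2|c|$, so
$$|c|^2\,\mathsf P\big(|W_\tau|\ge\tfrac23|c|\big)\ge T/(8M).$$

There is $R\in[|c|/3,2|c|/3]$ such that $\delta\ge|c|/(12M)$ on the circle $|z|=R$. By Lemma 3 and compactness, a finite maximum of minorants gives a continuous subharmonic $\Psi$ with $0\le\Psi\le\delta^2$ and
$$\Psi\ge\tfrac12e^{-L_M}\big(|c|/(12M)\big)^2\quad\text{on }|z|=R .$$
Let $\tau_R$ be the hitting time of this circle. The submartingale $\Psi(W_{t\wedge\tau})$ has an integrable supremum by Doob's inequality. Therefore
$$D\ge\mathsf E\Psi(W_\tau)\ge\mathsf E\Psi(W_{\tau\wedge\tau_R})\ge A^{-1}M^{-3}e^{-L_M}T .$$
This completes the proof of Theorem 2. ∎

## Appendix D: Proof of Theorem 3

Write $\omega=\omega_{d-1}$ and $\gamma=2/((d-2)\omega)$. The Green function of $\frac12\Delta$ is $G(z)=\gamma|z|^{2-d}$. We also write $G(r)=\gamma r^{2-d}$.

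### 1) A Sobolev inequality for subharmonic functions

**Lemma 4.** *Let $u\ge0$ be subharmonic on $\mathbb R^d\setminus\{0\}$, with $T=\int u<\infty$. Let $\mu=\frac12\Delta u$ on this set. Then $\int|z|^2\,\mathrm d\mu=d\,T$, and*
$$J(u):=\int u^{-2/d}\,\mathrm d\mu\ \ge\ \gamma^{-2/d}(d\,\kappa_dT)^\theta . \tag{16}$$

*Proof.* For the identity, test $\mu$ against $|z|^2\chi(n^{-1}\log|z|)$, where $\chi$ is a smooth unimodal cutoff equal to $1$ near $0$. Half the Laplacian of this function converges boundedly to $d$.

For (16), assume $T>0$ and $J=J(u)<\infty$. Put $F(t)=\mu\{u\le t\}$. Then
$$J=\frac2d\int_0^\infty F(t)\,t^{-1-2/d}\,\mathrm dt ,$$
and dominated convergence gives $F(t)t^{-2/d}\to0$ as $t\to0$ and as $t\to\infty$.

*Step 1: an energy identity.* For continuous $g\ge0$ with compact support in $(0,\infty)$, we show that
$$\tfrac12\int g(u)|\nabla u|^2=\int_0^\infty gF. \tag{17}$$
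Let $\Psi(y)=\int_y^\infty g$ and $\Xi(y)=\int_0^y\Psi$. Being locally bounded and subharmonic, $u$ lies in $H^1_{\rm loc}$. Its mollifications $u_n$ converge to it pointwise and in $H^1_{\rm loc}$. For a smooth cutoff $\chi$, test $\mu$ against $\chi\Psi(u_n)$ and pass to the limit:
$$\int\chi\Psi(u)\,\mathrm d\mu=\tfrac12\int\chi g(u)|\nabla u|^2+\tfrac12\int\Xi(u)\Delta\chi .$$
Take $\chi$ to cut off at radii $1/R$ and $R$. Since $\Xi(y)=O(\min\{1,y\})$, the last term is $O(R^{2-d}+R^{-2})$. Letting $R\to\infty$ proves (17).

*Step 2: symmetrization.* Let $R(t)$ be the radius of a ball with the same volume as $\{u>t\}$. The isocapacitary inequality [17] states that $\frac12\int|\nabla\phi|^2\ge1/G(R)$ whenever $\phi\in H^1(\mathbb R^d)$ is at least $1$ on a set with the volume of a ball of radius $R$.

Apply it to $\phi=\int_0^uf$, where $f\ge0$ is continuous, compactly supported in $(0,t)$, and has integral $1$. The origin is removable for $H^1$, so (17) gives $1/G(R(t))\le\int f^2F$. Minimizing over $f$ yields
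$$G(R(t))\ge Z(t):=\int_0^t\frac{\mathrm ds}{F(s)} .$$
In particular, $Z$ is finite for small $t$, and hence for all $t$. Define $\rho$ by $G(\rho(t))=Z(t)$. Then $\rho$ is locally Lipschitz, $R\le\rho$, and
$$\omega\rho^{d-1}=-2F\rho'\ \text{ a.e.},\qquad d\,T\le\omega\int_0^\infty\rho^d\,\mathrm dt .$$

*Step 3: a one-dimensional inequality.* Put $a=(d-2)/2$ and $y(t)=t^{2/d}\rho(t)^2$. Since $Z(t)\ge t/F(t)$, we have $y^a\le\gamma Ft^{-2/d}$. So $y$ tends to $0$ at both ends and attains its maximum at some $t_0$.

Multiplying $u$ by a constant scales both sides of (16) equally, so we may assume $y(t_0)=1$. We bound from below the integral of
$$\mathcal E(t)=\tfrac2dF(t)t^{-1-2/d}-\omega\rho(t)^d .$$

On $(t_0,\infty)$, we have $\mathcal E=F\cdot(\rho^2-t^{-2/d})'$. Integration by parts has zero boundary terms, and gives
$$\int_{t_0}^\infty\mathcal E=\int_{(t_0,\infty)}(t^{-2/d}-\rho^2)\,\mathrm dF\ge0 .$$

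On $(0,t_0)$, put $q=-d\cdot t\rho'/\rho>0$. Then
$$\mathcal E=\frac\omega t\,y^a\Big(\frac1q-y\Big),\qquad \frac{ty'}y=\frac2d(1-q).$$
Let $k=1+\sqrt{1-y}$, so that $y=2k-k^2$. From $1/q\ge2k-k^2q$ we get $1/q-y\ge k^2(1-q)$. Consequently,
$$\int_0^{t_0}\mathcal E\ge\frac{d\,\omega}2\int_0^1y^{a-1}\big(1+\sqrt{1-y}\big)^2\,\mathrm dy=\frac{\omega\beta}\theta .$$
The evaluation uses the beta integral $\int_0^1y^{a-1}\sqrt{1-y}\,\mathrm dy=\omega_d/((d-2)\omega)$.

We have shown that $J\ge d\,T+\omega\beta/\theta$. The arithmetic-geometric mean inequality with weights $\theta$ and $2/d$ gives
$$J\ge\frac d\theta\,T^\theta\Big(\frac{\omega\beta}2\Big)^{2/d},$$
which is (16). ∎

### 2) Converse

Take pairs $(\tau,\mathcal C)$ along a sequence $M\to\infty$. Put $D=\mathsf E\,\delta(W_\tau)^2/\mathsf E\tau$, and suppose $M^{2/(d-2)}D\to\Lambda<\infty$. We must show that $\Lambda\ge d\,\kappa_d$.

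Let $\nu$ be the law of $W_\tau$. By the strong Markov property, the normalized occupation density before $\tau$ is $u=(G-G*\nu)/\mathsf E\tau$. It is nonnegative and subharmonic off the origin, where $\mu=\frac12\Delta u=\nu/\mathsf E\tau$. Thus
$$\int u=1,\qquad\int|z|^2\,\mathrm d\mu=d,\qquad\int\delta^2\,\mathrm d\mu\le D .$$

We use two inequalities. For $0<s<|c|$, the mean of $u$ on the sphere of radius $s$ about $c$ equals
$$u(c)+\int(G(z-c)-G(s))_+\,\mathrm d\mu(z).$$
Let $\bar u(c,\varrho)$ be the mean of $u$ over the ball $B(c,\varrho)$. Using $u(c)\ge0$ and averaging over $s$, we obtain, for $0<r<\varrho<|c|$,
$$\Big(1-\frac d2\Big(\frac r\varrho\Big)^{d-2}\Big)\int_{|z-c|\le r}|z-c|^{2-d}\,\mathrm d\mu\le\frac{\bar u(c,\varrho)}\gamma. \tag{18}$$
The second inequality is Hölder's: on any set, and for any $f\ge0$,
$$\int f\,\mathrm d\mu\le\Big(\int\delta^2\,\mathrm d\mu\Big)^\theta\Big(\int f^{d/2}\delta^{2-d}\,\mathrm d\mu\Big)^{2/d}. \tag{19}$$

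*Step 1: reduction to finitely many scales.* Fix $\eta>0$. Call $z\ne0$ *light* if $|z|^d\sup_{B(z,|z|/2)}u\le\eta$, and *heavy* otherwise.

Suppose $z$ is light, $\delta(z)\le|z|/8$, and $c$ is its nearest codeword. Then $|z-c|\le|c|/7$ and $B(c,|c|/3)\subset B(z,|z|/2)$. By (18), all such points assigned to one codeword contribute at most $A\eta$ to $\int|z|^d\delta^{2-d}\,\mathrm d\mu$. The set $\{\delta>|z|/8\}$ contributes at most $64D$ to $\int|z|^2\,\mathrm d\mu$. Hence (19) gives
$$\int_{\rm light}|z|^2\,\mathrm d\mu\le64D+AD^\theta(M\eta)^{2/d}=A\Lambda^\theta\eta^{2/d}+o(1). \tag{20}$$

If $z$ is heavy, the sub-mean-value property shows that $u$ has mass at least $\eta/A$ in the annulus $\{|z|/4<|\cdot|<2|z|\}$. The heavy points therefore lie in at most $A/\eta$ dyadic shells. Pass to a subsequence on which the number of these shells is constant, and each gap between their indices is constant or diverges.

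The shells then form finitely many groups. Let $s_{i,M}$ be a radius in group $i$, and put
$$u_{i,M}(z)=s_{i,M}^d\,u(s_{i,M}z),\qquad\mu_{i,M}=\tfrac12\Delta u_{i,M}.$$
When the codebook is rescaled in the same way, the integrals $\int u$, $\int|z|^2\,\mathrm d\mu$ and $\int\delta^2\,\mathrm d\mu$ over corresponding sets are unchanged.

A locally uniformly bounded sequence of nonnegative subharmonic functions has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [18, Thm. 4.1.9]. Our functions are locally uniformly bounded because they have integral $1$. We may thus assume that, off the origin, $u_{i,M}\to u_i$ in $L^1_{\rm loc}$ and $\mu_{i,M}\to\mu_i=\frac12\Delta u_i$ vaguely.

Put $T_i=\int u_i\le1$. Each rescaled group stays in a fixed compact annulus, so (20) and the identity in Lemma 4 give
$$\sum_iT_i\ge1-A\Lambda^\theta\eta^{2/d}. \tag{21}$$

*Step 2: the contribution of one codeword.* Fix a continuous cutoff $0\le\chi\le1$ with compact support off the origin. For small $\varrho>0$, put
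$$f_i=\chi\cdot\big(\bar u_i(\cdot,\varrho)+\varrho\big)^{-2/d}.$$
The ball averages $\bar u_{i,M}(\cdot,\varrho)$ converge uniformly near the support of $\chi$ to the continuous function $\bar u_i(\cdot,\varrho)$.

Choose $r=r(M)\to0$ with $D/r^2\to0$. In rescaled coordinates, the set $\{\delta>r\}$ has $\mu_{i,M}$-mass $o(1)$. On its complement, (18) shows that each codeword contributes at most $(1+o(1))/\gamma$ to $\int f_i^{d/2}\delta^{2-d}\,\mathrm d\mu_{i,M}$, uniformly over the codewords.

For large $M$, the supports for different groups are disjoint in the original coordinates, and each codeword contributes to at most one group. Apply (19) to the union of these regions and let $M\to\infty$:
$$\sum_i\int f_i\,\mathrm d\mu_i\le\gamma^{-2/d}\Lambda^\theta .$$
As $\varrho\downarrow0$, the averages $\bar u_i(z,\varrho)$ decrease to $u_i(z)$ at every point. Letting also $\chi\uparrow1$, we obtain $\sum_iJ(u_i)\le\gamma^{-2/d}\Lambda^\theta$.

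Since $T_i^\theta\ge T_i$, Lemma 4 and (21) imply
$$\Lambda^\theta\ge(d\,\kappa_d)^\theta\big(1-A\Lambda^\theta\eta^{2/d}\big).$$
Letting $\eta\to0$ proves the converse.

### 3) Achievability

**Lemma 5.** *(a) Let $d\ge1$ and $0<r<b$. Suppose a locally finite codebook has $\delta<b$ on an open set. From any point of that set, the mean time until $W$ leaves it or reaches $\{\delta\le r\}$ is at most $\frac2db^d\int_r^by^{1-d}\,\mathrm dy$.*

*(b) For $d\ge3$, there is a codebook of $N$ points with the following property. From any point of the closed unit ball, $W$ can be stopped before leaving $B(0,3)$ with $\mathsf E\,\delta^2\le AN^{-2/(d-2)}$.*

*Proof.* (a) Let $f(s)=\frac2d\int_r^s(b^dy^{1-d}-y)\,\mathrm dy$. This function increases on $(0,b)$, and $\frac12\Delta f(|z|)=-1$. Off the codebook, $f(\delta(z))+|z|^2/d$ is locally a minimum of finitely many harmonic functions, so it is superharmonic. Optional stopping gives the bound.

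(b) Take a grid with $\delta<b=O(N^{-1/d})$ on $B(0,3)$. Put $r_i^{d-2}=32d\cdot4^ib^d$. In stage $i\ge1$, stop if $\delta\le r_i$. If $W$ first moves a distance $2^{-i}$ from where the stage began, go to stage $i+1$.

The total displacement is at most $1$. By Wald's identity and (a), each stage fails with conditional probability at most $4^id\,b^dr_i^{2-d}=1/32$. Hence
$$\mathsf E\,\delta^2\le\sum_i32^{1-i}r_i^2\le A\,b^{2d/(d-2)}\sum_i(16/32)^i ,$$
which proves (b). ∎

*The limiting stopping rule.* Put $\varrho(z)=(1+|z|^2)/2$. Let $\zeta$ be the lifetime of $W$ when it is killed at rate
$$v(z)=\frac{d\,((d+2)|z|^2-d)}{4\varrho(z)^2}\,\mathbf 1_{\{|z|>1\}} .$$
Define $u_*=G-2\gamma/d$ on the unit ball and $u_*=\theta\gamma\varrho^{-d}$ outside. This function is $C^1$ off the origin and tends to zero at infinity. Direct differentiation shows that $vu_*-\frac12\Delta u_*$ is the unit point mass at $0$. By the maximum principle, $u_*$ is the occupation density before $\zeta$.

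Stereographic projection gives $\int_{|z|>1}\varrho^{-d}=\omega_d/2$. Therefore
$$d\,\mathsf E\zeta=d\int u_*=\beta ,$$
and $W_\zeta$ has density $vu_*$.

Let $\psi=|z|^2$ on the unit ball and $\psi=\varrho^2$ outside. Then $\psi$ is $C^1$, and $\frac12\Delta\psi=d+\frac2dv\varrho^2$. Apply Green's identity to $\psi$ and $u_*$; the boundary terms at radius $R$ are $O(R^{2-d})$. For $J_*=\int\varrho^2vu_*<\infty$, this gives $J_*=\beta+\frac2dJ_*$. Thus
$$\mathsf E\varrho(W_\zeta)^2=J_*=\beta/\theta .$$
The density (9) equals $\varrho^2vu_*/J_*$, and consequently
$$Mr_M^{d-2}\,\lambda\varrho^{d-2}/\gamma=v. \tag{22}$$

*The random codebook.* Fix $R>1$, and let $\tau_R$ be the exit time from $B(0,R)$. Let $\zeta_M$ be the first time that $W$ comes within $r_M\varrho(c)$ of a codeword $c\in B(0,R)$. Then $\mathsf P(\zeta_M>t\mid W)=(1-p_M(t))^M$, where
$$p_M(t)=\int_{B(0,R)}\lambda(c)\,\mathbf 1\{\operatorname{dist}(c,W[0,t])\le r_M\varrho(c)\}\,\mathrm dc .$$

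After scaling, the Kesten–Spitzer–Whitman theorem [19] states the following. The volume of the $r$-neighborhood of $W[s,t]$, divided by $r^{d-2}$, tends in probability to $(t-s)/\gamma$ as $r\to0$.

Cut $[0,t]$ into finitely many intervals. The limits for the pieces add up to the limit for the whole path, so their neighborhoods overlap in volume $o(r^{d-2})$, in probability. Bound $\lambda\mathbf 1_{B(0,R)}$ and $\varrho$ above and below near each piece, and then refine the partition. The resulting Riemann sums converge, since the weights are bounded and continuous off two spheres on which $W$ spends zero time. By (22),
$$Mp_M(t)\to\int_0^t(v\mathbf 1_{B(0,R)})(W_s)\,\mathrm ds\quad\text{in probability}.$$
The convergence is locally uniform in $t$, by monotonicity and continuity of the limit. Up to time $\tau_R$, the conditional distribution function of $\zeta_M$ given $W$ therefore converges uniformly, in probability, to that of $\zeta$.

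If $\zeta_M\le\tau_R$, stop at $\zeta_M$. Otherwise continue from $\tau_R$ with Lemma 5(b), scaled by $R$, using $\lfloor\eta M\rfloor$ additional codewords. Some realization of the codebook has a ratio in (4) no larger than the ratio of the averages. Hence
$$\limsup_{M\to\infty} M^{2/(d-2)}\varepsilon_d(M+\lfloor\eta M\rfloor)\le\frac{\beta\kappa_d+A\eta^{-2/(d-2)}R^2\,\mathsf P(\zeta>\tau_R)}{d\,\mathsf E[\zeta\wedge\tau_R]} .$$
Doob's inequality gives $\mathsf E\sup_{t\le\zeta}|W_t|^2<\infty$, so $R^2\mathsf P(\zeta>\tau_R)\to0$. The right side thus tends to $\kappa_d$ as $R\to\infty$. Letting $\eta\to0$ completes the proof of Theorem 3. ∎

## Appendix E: Proof of Theorem 4

### 1) Converse

Consider one sensor, with observed information $\tau$ and score $S_x=V-x\tau$. Let $c_x(m)$ be the conditional mean of $S_x$ under $\mathsf P_x$, given its message and the seed. Put $T=\bar{\mathsf E}\tau$, and define $\epsilon$ by
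$$\bar{\mathsf E}|S_x-c_x(m)|^2=\epsilon T .$$
By Lemma 2, it suffices to show that $\epsilon\ge A^{-1}M^{-\alpha_d}$. We may assume $T>0$ and $\epsilon\le1$.

Let $a_0=\inf_k\mathsf E(h_1^k)^2/8$. For $a\in\{a_0,2a_0,4a_0,\dots\}$, put
$$\mathcal A_a=\{a\le\tau<2a,\ |S_x|^2\le16d\,a\}.$$
The first sample is drawn before its gain is seen, so $\bar{\mathsf E}[\tau;\tau<a_0]\le T/8$. Since $\bar{\mathsf E}|S_x|^2=d\,T$, we also have $\bar{\mathsf E}[\tau;|S_x|^2>8d\,\tau]\le T/8$. Thus $\sum_aa\,\bar{\mathsf P}(\mathcal A_a)\ge3T/8$.

Obtain $x'=x'(x,a)$ by subtracting $\operatorname{sign}(x_1)\frac X2\sqrt{a_0/a}$ from the first coordinate of $x$. This map is a translation on each half of the cube, and $\pi(x)\le2\pi(x')$. On $\mathcal A_a$, the likelihood ratio
$$\exp\big((x'-x)\cdot S_x-|x'-x|^2\tau/2\big)$$
is at least $1/A$. Changing measure and summing over the disjoint ranges of $\tau$ gives
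$$\sum_a\bar{\mathsf E}\big[|S_{x'}-c_{x'}(m)|^2;\mathcal A_a\big]\le A\epsilon T .$$

Let $\mathcal A_a'\subset\mathcal A_a$ be the event that both $|S_x-c_x(m)|$ and $|S_{x'}-c_{x'}(m)|$ are at most $A\sqrt{\epsilon a}$. For large enough $A$, Markov's inequality gives $\sum_aa\,\bar{\mathsf P}(\mathcal A_a')\ge T/4$.

Now $S_x-S_{x'}=(x'-x)\tau$, so on $\mathcal A_a'$ the message determines $\tau$ to within $A\sqrt\epsilon\,a$. Embed $S_x=W_\tau$ as in Appendix B. On $\mathcal A_a'$, the point $(\tau,W_\tau)$ lies in one of $M$ space-time cylinders determined by $x$, $a$ and the seed. Each has radius $A\sqrt{\epsilon a}$, has duration at most $A\sqrt\epsilon\,a$, and begins at time $a$ or later.

Condition on the past at time $a/2$. At the start of a cylinder, $W$ has density at most $Aa^{-d/2}$. The probability of meeting the cylinder is therefore at most $A$ times the mean volume of the $A\sqrt\epsilon$-neighborhood of $W[0,A\sqrt\epsilon]$.

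For $d=1$, this volume is $O(\epsilon^{1/4})$. For $d\ge2$, cut the path into $O(\epsilon^{-1/2})$ pieces of duration $\epsilon$, which gives $O(\epsilon^{(d-1)/2})$. In both cases the bound is $O(\epsilon^{1/\alpha_d})$. Hence
$$T/4\le AM\epsilon^{1/\alpha_d}\sum_aa\,\bar{\mathsf P}(\tau>a/2)\le4AM\epsilon^{1/\alpha_d}T,$$
as required.

### 2) Achievability

Use the estimator of Section IV-B. By time inversion,
$$Y_v=\sqrt a\,x+Z_v-Z_1$$
for a standard Brownian motion $Z$. The offset of $Y_0$ from the shifted lattice is uniform and independent of $Z$. The stopping value $\nu\le\sqrt\epsilon$ is therefore a stopping time for $Z$ and this offset.

By Lemma 5(a) and the choice of $b$, the mean time to come within $\sqrt\epsilon$ of the lattice is $O(\sqrt\epsilon/\ell^2)$ from every starting point. By the Markov property, this fails to happen by time $\sqrt\epsilon$ with probability at most $e^{-\ell^2/A}\le\epsilon$.

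Let $q$ be the selected lattice point and $e=q-\sqrt a\,x$. Given the offset and $Z$ up to time $\nu$, the vector $e$ is Gaussian with mean $q-Y_\nu$ and covariance $(1-\nu)I_d$. Its law is symmetric, and
$$\mathsf E|e|^2=d(1-\mathsf E\nu)+O(\epsilon).$$
Since $a=1/\epsilon$, Lemma 1 shows that the cost per sensor is
$$a\,\mathsf E(1-\nu)^{-1}+O(1)=a(1+\mathsf E\nu+O(\epsilon)).$$

Put $\vartheta=\sqrt a(x-\bar x)$. Reduction modulo $p\mathbb Z^d$ adds an error $\phi(e+\vartheta)$. The function $\phi$ is odd almost everywhere, vanishes on $(-p/2,p/2)^d$, and satisfies $|\phi(z)|\le2|z|$. The density of $e$ and its gradient are $O(e^{-|z|^2/4})$, and $p\ge\ell$. Hence, for $|\vartheta|\le1$,
$$\mathsf E|\phi(e+\vartheta)|^2=O(\epsilon^2),\qquad|\mathsf E\phi(e+\vartheta)|=O(\epsilon|\vartheta|).$$

Take $n_0=\lceil\epsilon\mathcal I\rceil$ and let $\mathcal I\to\infty$ with $\epsilon$ fixed. By (5), the event $|\vartheta|>1$ has probability $O(\mathcal I^{-2})$, and the estimate is bounded on it. Off this event, the mean squared conditional bias is $O(\epsilon^2/n_0)=O(\epsilon/\mathcal I)$.

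Thus (2) holds with $na=\mathcal I(1-\mathsf E\nu+O(\epsilon))$. The total cost is
$$\mathcal I\,(1-\mathsf E\nu+O(\epsilon))(1+\mathsf E\nu+O(\epsilon))+O(\epsilon\mathcal I)=\mathcal I\,(1+O(\epsilon)).$$
The alphabet has size $\lceil\ell/b\rceil^d=O(\epsilon^{-1/\alpha_d}\ell^{d+3})$. Solving for $\epsilon$ proves the upper bound. ∎
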